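\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bI}{\mathbf{I}}

\begin{document}
\title{The Sharp Trade-off between Accuracy and Threshold Sensitivity in Reduced-bias Estimation of the Extreme Value Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators of a positive extreme value index are often recommended because they change little with the number $k$ of top order statistics. We determine how little they can change. The results are local asymptotic minimax statements for scale invariant estimators, under the second-order condition with a given $\rho<0$. For estimators whose $k$th value uses only the top $k+1$ observations, we prove a convolution theorem for the whole plot: the limit law at one $k$ determines a lower bound on the sensitivity to $k$. This gives the exact frontier between mean square error and every $L^q$ measure of sensitivity, $1\le q<\infty$, and the least number of jumps of a piecewise horizontal plot. Explicit reduced-bias estimators attain or approach these frontiers. The $L^q$ sensitivity has a positive floor at every finite error level, and kernel weights are strictly suboptimal for $q\ne2$. If the whole sample may be used, the floor disappears. The least sensitivity then decays exponentially in the permitted mean square error, and we find the exponent.
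\end{abstract}

\section{\textbf{Introduction}}

Inference on high quantiles of a heavy-tailed distribution $F$ on $(0,\infty)$ rests on an estimate of its extreme value index (EVI) $\gamma>0$. We consider Pareto-type distributions, for which
\[
U(x)=F^{\leftarrow}(1-1/x)=x^{\gamma}\ell(x)
\]
with $\ell$ slowly varying. Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent observations from $F$, and let
\[
Z_j=j\log\left(X_{n-j+1,n}/X_{n-j,n}\right),\qquad 1\le j<n.
\]
The Hill estimator \cite{Hill} is the mean of $Z_1,\dots,Z_k$. Its bias is described by the second-order condition
\begin{equation}\label{SO}
\lim_{x\to\infty}\frac{\log\ell(yx)-\log\ell(x)}{b(x)}=\frac{y^{\rho}-1}{\rho},\qquad y>0,
\end{equation}
where $b$ has constant sign and $|b|$ is regularly varying with index $\rho<0$. Under \eqref{SO} the $Z_j$ follow approximately a regression on $j^{-\rho}$ with intercept $\gamma$ \cite{B99,FH,B02}. The least squares intercept removes the leading bias and has asymptotic variance $\sigma^2\gamma^2/k$, where
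\[
\sigma=(1-\rho)/|\rho|.
\]

In practice the estimate is plotted against $k$ and read off where the plot looks stable. Ocran, Minkah and Doku-Amponsah \cite{OMD} fit the regression with weights $1-j/(k+1)$ to make the plot less sensitive to $k$, and they suggest that random weights may do better. Their aim raises a basic question. \emph{How insensitive to $k$ can a reduced-bias estimator of given accuracy be, and which estimator is the least sensitive?}

Several lines of work bear on this question. First, kernel weights \cite{CDM}, averaging \cite{RS} and ridge regression \cite{BBW} produce smoother or flatter plots. Drees, de Haan and Resnick \cite{DHR} compare plotting scales for the Hill estimator, and \cite{BD} reviews threshold choice. Second, there are minimax and convolution bounds \cite{Drees,BBWk} and guarantees for adaptive choices of $k$ \cite{BT,LST}. These concern the error of a single estimate. We know of no earlier lower bound on the sensitivity of a plot. Lastly, the tracking of a diffusion with quadratic, proportional or fixed costs is a classical control problem \cite{Kar,AB,CRT}. We show that an EVI plot must solve such a problem. From that literature we borrow the use of occupation measures and test functions \cite{CRT}, and the reset rule \cite{AB}.

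To describe the results, let $V$ bound the normalised mean square error $k\EX(T_k/\gamma-1)^2$ of a plot $(T_k)$. Let $S_q$ be the $L^q$ size of the normalised step $k^{3/2}(T_{k+1}-T_k)/\gamma$, averaged over a long range of $\log k$. Both are asymptotic worst-case quantities, defined in Section~\ref{S2}. Estimators are scale invariant, and may be nonlinear or randomised.
\begin{itemize}
\item[i.] For plots in which $T_k$ uses only the top $k+1$ observations, we extend H\'ajek's convolution theorem \cite{Hajek} and find the least $S_q$ for every $V>\sigma^2$ and $1\le q<\infty$. For example,
\[
\inf S_2=\frac{V}{2\sqrt{V-\sigma^2}}\quad(\sigma^2<V\le2\sigma^2),\qquad \inf S_2=\sigma\quad(2\sigma^2\le V<\infty).
\]
\item[ii.] In the same class we find the least total variation and the least rate of jumps in closed form. For every $q\neq2$, data-dependent weights improve strictly on all kernel weights.
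\item[iii.] For plots that may use the whole sample at each $k$, the least $S_q^q$ is $\exp\{-(1+o(1))V/(2\sigma^2)\}$ as $V\to\infty$.
\end{itemize}

Section~\ref{S2} contains the estimators, the theorems and their proofs. Section~\ref{S3} evaluates the frontiers and compares the estimator of \cite{OMD} with them. Section~\ref{S4} concludes.

\section{\textbf{Materials and Methods}}\label{S2}

\subsection{The model and the criteria}

Fix $\rho<0$ and put $\tau=-\rho$. Let $m=m_n$ be integers with $m\to\infty$ and $m/n\to0$. They mark the left end of the plotted range. For $L\ge1$, let $\cC(L)$ be the set of sequences $(F_n)$ of Pareto-type distributions whose indices $\gamma_n$ have a finite positive limit and whose tail quantile functions satisfy
\begin{equation}\label{C}
\log U_n\Big(\frac{n}{mt}\Big)=d_n-\gamma_n\Big\{\log t+\frac{1}{\sqrt m}\Big(\frac{\lambda_nt^{\tau}}{\tau}+r_n(t)\Big)\Big\}.
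\end{equation}
Here $d_n$ is a constant, $\lambda_n$ is bounded, and $r_n\to0$ uniformly on $(0,L']$ for some $L'>L$. Thus the regression is valid for $k\le Lm$, and nothing is assumed about the rest of the distribution.

A fixed $F$ satisfying \eqref{SO} with $\sqrt m\,b(n/m)=O(1)$ belongs to every $\cC(L)$, with $\lambda_n=\sqrt m\,b(n/m)/\gamma$. Indeed, $\log\ell(x)=\mathrm{const}+(1+o(1))b(x)/\rho$ by \cite[Theorem B.2.2]{HF}, and $b(x/t)/b(x)\to t^\tau$ uniformly for bounded $t>0$ by \cite[Theorem 1.5.2]{BGT}.

A \emph{plot} $T$ specifies, for each $n$, estimates $T_k$, $m\le k<n$. They are measurable functions of $Z_1,\dots,Z_{n-1}$ and of an auxiliary random variable independent of the data, and they may depend on $\rho$. We call $T$ a \emph{top-$k$ plot} if $T_k$ involves only $Z_1,\dots,Z_k$ and the auxiliary variable. We call it a \emph{kernel plot} if $T_k=\sum_{j\le k}w_{jk}Z_j$, where the $w_{jk}$ are non-random, $\sum_jw_{jk}=1$, and the functions $y\mapsto kw_{\lceil ky\rceil,k}$ converge in $L^2(0,1)$ to a kernel $K$. For a given $\rho$, the estimator of \cite{OMD} is a kernel plot.

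Accuracy is measured by
\[
V(T)=\sup_{L\ge1}\ \sup_{\cC(L)}\ \limsup_{n\to\infty}\ \max_{m\le k\le Lm}k\EX(T_k/\gamma_n-1)^2 .
\]
Since the supremum allows arbitrarily large $\lambda_n$, a finite $V(T)$ forces bias reduction. For $1\le q<\infty$, the sensitivity and the jump rate are defined by
\begin{align*}
S_q(T)^q&=\limsup_{L\to\infty}\ \sup_{\cC(L)}\ \limsup_{n\to\infty}\ \frac1{\log L}\sum_{k=m}^{\lfloor Lm\rfloor-1}\frac1k\EX\Big|\frac{k^{3/2}(T_{k+1}-T_k)}{\gamma_n}\Big|^q,\\
J(T)&=\limsup_{L\to\infty}\ \sup_{\cC(L)}\ \limsup_{n\to\infty}\ \frac1{\log L}\sum_{k=m}^{\lfloor Lm\rfloor-1}\prob(T_{k+1}\ne T_k).
\end{align*}
So $S_1$ is the total variation per unit of $\log k$, in units of $\gamma/\sqrt k$, and $1/J$ is the mean length of a horizontal stretch on the $\log k$ axis.

We write $\bc(t)=(1,t^\tau)^\top$, $\be=(1,0)^\top$ and $\bI(t)=\int_0^t\bc\bc^\top$. Inverting this matrix gives
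\begin{equation}\label{info}
\be^\top\bI(t)^{-1}\be=\sigma^2/t.
\end{equation}
All statements and proofs of this section also apply when no bias reduction is required. In that case take $\lambda_n=0$, $\bc=\be=1$ and $\sigma=1$, and use the Hill estimator in place of least squares.

\subsection{The proposed estimators}

Let $\hat\gamma_k$ be the intercept of the ordinary least squares regression of $Z_1,\dots,Z_k$ on $j^{\tau}$, truncated to $[1/m,m]$. Put $\hat s=\sigma\hat\gamma_m$. We shall use Dawson's integral and its primitive,
\[
\Psi(x)=e^{-x^2/2}\int_0^xe^{y^2/2}\,dy,\qquad \Lambda(x)=2\int_0^x\Psi(y)\,dy .
\]
Note that $\Psi'+x\Psi=1$, and that $\Psi(x)/x=\int_0^1e^{-x^2(1-y^2)/2}dy$ decreases strictly from $1$ to $0$ on $(0,\infty)$. Hence $h/\Psi(h)$ and $h^2/\Lambda(h)$ increase strictly from $1$ to $\infty$. Let $h_*\approx1.307$ be the first positive zero of $\Psi'$, so that $\Psi(h_*)=1/h_*$.

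\medskip
\noindent\textbf{The smooth plot $T^p$.} Let $\cP_q$ be the set of positive $C^1$ densities $p$ that have a Lipschitz score $p'/p$ and a finite moment of order $\max(2,q)$. For $p\in\cP_q$ put $u_p(x)=\{p'(x)/p(x)-x\}/2$. Draw $D_0$ from $p$, independently of the data, and set
\begin{equation}\label{smooth}
T_m=\hat\gamma_m+\frac{\hat sD_0}{\sqrt m},\qquad T_{k+1}=T_k+\frac{\hat s}{k^{3/2}}\,u_p\Big(\frac{\sqrt k\,(T_k-\hat\gamma_k)}{\hat s}\Big).
\end{equation}
The random start only removes a transient. For $p=N(0,a^2)$ the recursion is
\begin{equation}\label{linear}
T_{k+1}=T_k+\frac{1+a^{-2}}{2k}(\hat\gamma_k-T_k).
\end{equation}
For other $p$, the weight given to $\hat\gamma_k$ depends on the data.

\medskip
\noindent\textbf{The step plot $T^h$.} For $h>0$ start as in \eqref{smooth}, with $D_0$ drawn from the density
\[
p_h(x)=\frac{e^{x^2/2}}{\Lambda(h)}\int_{|x|}^he^{-y^2/2}\,dy,\qquad |x|<h .
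\]
For $k>m$ keep $T_k=T_{k-1}$ if $\sqrt k\,|T_{k-1}-\hat\gamma_k|<h\hat s$. Otherwise reset $T_k=\hat\gamma_k$.

\medskip
\noindent\textbf{The backward plots.} For $h\ge3$ put $t_i=e^{i/h}$, $k_i=\lfloor mt_i\rfloor$ and $\omega_i=\hat s/\sqrt{mt_i}$, for all $i\ge0$ with $k_i<n$. At the last index let $y_i=\hat\gamma_{k_i}$. Going downwards, let
\begin{equation}\label{back}
y_i=\text{the point of }[\hat\gamma_{k_i}-h\omega_i,\ \hat\gamma_{k_i}+h\omega_i]\text{ nearest to }y_{i+1}.
\end{equation}
The step version is $T_k=y_i$ for $k_i\le k<k_{i+1}$. The interpolated version has $T_{k_0}=y_0$ and $T_{k_{i+1}}=y_i$, and is linear in between. Both are constant after the last grid point. Unlike $T^p$ and $T^h$, they are not top-$k$ plots.

\subsubsection{Properties of the proposed estimators}

Throughout, $G$ is standard normal, $\Phi$ is its distribution function, and $1/q+1/q'=1$. For a law $\mu$ on $\mathbb R$, let $\cI_q(\mu)$ be the least constant, infinite if there is none, such that
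\begin{equation}\label{Iq}
\Big|\frac12\int(f'+xf)\,d\mu\Big|\le\cI_q(\mu)\,\|f\|_{q',\mu}\qquad\text{for all }f\in C_c^\infty(\mathbb R).
\end{equation}
The norm is that of $L^{q'}(\mu)$ if $q>1$, and the supremum norm on $\mathbb R$ if $q=1$. For a positive $C^1$ density, integration by parts and duality give
\[
\cI_q(p)=\frac12\Big(\int\Big|\frac{p'(x)}{p(x)}-x\Big|^qp(x)\,dx\Big)^{1/q}.
\]
The frontiers will be expressed through
\[
\Theta_q(a)=\inf\Big\{\cI_q(\mu):\int x^2d\mu\le a^2\Big\},\qquad a>0 .
\]

\begin{lemma}\label{L1}
\begin{itemize}
\item[i.] The infimum is unchanged if $\mu$ is restricted to $\cP_q$.
\item[ii.] $\Theta_2(a)=(a+1/a)/2$ for $a\le1$, and $\Theta_2(a)=1$ for $a\ge1$. It is attained by $N(0,\min(a^2,1))$.
\item[iii.] If $1+a^2=h/\Psi(h)$ with $0<h\le h_*$, then $\Theta_1(a)=1/(2\Psi(h))$. If $1+a^2\ge h_*^2$, then $\Theta_1(a)=h_*/2$.
\item[iv.] $\Theta_q(a)<\|G\|_q\,\Theta_2(a)$ for all $a>0$ and $q\ne2$.
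\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L1}]
i. By \eqref{Iq} and H\"older's inequality, $\cI_q^q$ is convex in $\mu$. So $\Theta_q^q$ is a finite convex function of $a^2$, and is continuous. It therefore suffices to approximate a law $\mu$ with $\int x^2d\mu<a^2$ and $\cI_q(\mu)<\infty$.

Let $D\sim\mu$, let $Y$ be an independent standard logistic variable, and let $p$ be the density of $D+\varepsilon Y$. The logistic density dominates the absolute values of its first two derivatives. Hence $p'/p$ is bounded and Lipschitz. For $f\in C_c^\infty$,
\[
\int(f'+xf)p=\EX\big[f'(D+\varepsilon Y)+Df(D+\varepsilon Y)\big]+\varepsilon\EX\big[Yf(D+\varepsilon Y)\big].
\]
In the first term apply \eqref{Iq} conditionally on $Y$, followed by Jensen's inequality. In the second apply H\"older's inequality. This gives $\cI_q(p)\le\cI_q(\mu)+\varepsilon\|Y\|_q/2$. As the score is bounded, $p$ has a finite $q$th moment. Its second moment is below $a^2$ for small $\varepsilon$.

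In the next two parts we may therefore take $p\in\cP_q$ for the lower bounds. Then $|p'|\le C(1+|x|)p$, so $\int(f'+xf)p=\int f\,(xp-p')$ for every Lipschitz $f$.

ii. Take $f(x)=x$ and put $a_1^2=\int x^2p$. The Cauchy--Schwarz inequality gives $1+a_1^2\le2a_1\cI_2(p)$, with equality for $N(0,a_1^2)$. Now minimise over $a_1\le a$.

iii. The law with density proportional to $e^{x^2/2}$ on $[-h,h]$ satisfies
\[
\int(f'+xf)\,d\mu=\frac{f(h)-f(-h)}{2\Psi(h)} .
\]
So $\cI_1(\mu)\le1/(2\Psi(h))$ and $1+\int x^2d\mu=h/\Psi(h)$. This gives the upper bounds.

On $(0,h_*]$ we have $\Psi'\ge0$ and $\Psi''=-\Psi-x\Psi'<0$. Hence $\alpha=1/\{\Psi(h)-h\Psi'(h)\}$ is positive. Let $f(x)=\alpha\{\Psi(x)-x\Psi'(h)\}$ on $[-h,h]$ and $f(x)=\operatorname{sign}x$ elsewhere. Then $f$ is non-decreasing, $f(h)=1$ and $f'(h)=0$. Moreover
\[
f'+xf\ge\alpha\{1-\Psi'(h)(1+x^2)\}.
\]
Indeed, equality holds on $[-h,h]$, and for $|x|>h$ the left side exceeds $h$ while the right side is at most $h$. Thus $2\cI_1(p)\ge\alpha\{1-\Psi'(h)(1+a^2)\}$. This bound equals $1/\Psi(h)$ when $1+a^2=h/\Psi(h)$. For $h=h_*$ it equals $h_*$, whatever $a$ is.

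iv. The density $p_0$ of $N(0,\min(a^2,1))$ has $\cI_q(p_0)=\|G\|_q\Theta_2(a)$, and $x-p_0'/p_0=\kappa x$ with $\kappa\ge2$. For $\chi\in C_c^\infty(0,\infty)$, the derivative of $\int|xp-p'|^qp^{1-q}$ at $p_0$ in the direction $\chi$ is
\[
\kappa^{q-1}\int\big[q(q-1)x^{q-2}+\{q-(q-1)\kappa\}x^q\big]\chi(x)\,dx .
\]
If $p_0$ were a minimiser, this would vanish whenever $\int\chi=\int x^2\chi=0$. The bracket would then be a combination of $1$ and $x^2$. That requires $q=2$, or $q=4$ and $\kappa=4/3$. The second case is excluded by $\kappa\ge2$.
\end{proof}

We now state the main results. In the classical convolution theorem, an estimator is the efficient one plus independent noise. The first theorem shows that a plot needs this noise in order to be smooth.

\begin{theorem}\label{TH1}
Let $T$ be a top-$k$ plot with $V(T)<\infty$. There is a law $\mu$ such that
\begin{equation}\label{conv}
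V(T)\ge\sigma^2\Big(1+\int x^2d\mu\Big),\qquad S_q(T)\ge\sigma\,\cI_q(\mu)\quad(1\le q<\infty).
\end{equation}
If $\sqrt k\,(T_k/\gamma_n-1)/\sigma$ has the same limit law for all $L$, all $(F_n)\in\cC(L)$ and all $k=k_n\in[m,Lm]$, then that law is $N(0,1)*\mu$.

Conversely, for $p\in\cP_q$ the plot $T^p$ has limit law $N(0,1)*p$ in this sense, and satisfies $V(T^p)=\sigma^2(1+\int x^2p)$ and $S_q(T^p)=\sigma\cI_q(p)$.
\end{theorem}

\begin{theorem}\label{TH2}
Let $a>0$ and $1\le q<\infty$, and consider all top-$k$ plots with $V(T)\le\sigma^2(1+a^2)$.
\begin{itemize}
\item[i.] $\inf S_q(T)=\sigma\Theta_q(a)$. The plots $T^p$ approach this value. For $q=2$ it is attained by \eqref{linear}, with $\min(a,1)$ in place of $a$.
\item[ii.] $\inf J(T)=1/\Lambda(h)$, where $h^2/\Lambda(h)=1+a^2$. It is attained by $T^h$.
\item[iii.] Every kernel plot in this class has $S_q(T)\ge\sigma\|G\|_q\Theta_2(a)$. For $q\ne2$ this bound is strictly larger than the infimum in i.
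\end{itemize}
\end{theorem}

Since $S_q\ge S_1$, every top-$k$ plot with finite $V(T)$ has $S_q(T)\ge\sigma h_*/2$. This floor is absent for general plots.

\begin{theorem}\label{TH3}
Fix $1\le q<\infty$ and take infima over all plots with $V(T)\le V$. As $V\to\infty$,
\[
\log\inf S_q(T)^q\sim-\frac{V}{2\sigma^2},\qquad \log\inf J(T)\sim-\frac{V}{2\sigma^2}.
\]
The interpolated and step versions of the backward plot attain the respective exponents.
\end{theorem}

The lower bounds hold even though $\rho$ is known. In the proposed estimators, $\rho$ may be replaced, both in $\hat\gamma_k$ and in $\hat s$, by an external estimator $\hat\rho$ with values in a compact subset of $(-\infty,0)$. The upper bounds then hold for every sequence $(F_n)$ of the model along which $\hat\rho\to_p\rho$. Lemma~\ref{L4}, on which they rest, is proved in this generality.

The proofs use three lemmas. The first constructs least favourable distributions, in the manner of \cite{Drees,BBWk}. Let $F_0$ be the Pareto law with $\gamma=1$ on $(1,\infty)$. Under $F_0$ the $Z_j$ are independent standard exponential variables. Put
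\[
\Delta_n(t)=m^{-1/2}\sum_{j\le mt}\bc(j/m)(Z_j-1).
\]
Its finite-dimensional laws under $F_0$ converge to those of $\Delta(t)=\int_0^t\bc\,dW$, where $W$ is a Brownian motion.

\begin{lemma}\label{L2}
Let $L'>L\ge1$ and $\theta=(\theta_0,\theta_1)^\top\in\mathbb R^2$. There is a sequence $(F_{n,\theta})\in\cC(L)$ with $\gamma_n=(1-\theta_0/\sqrt m)^{-1}$ for large $n$ such that, under $F_0$,
\[
\log\frac{dF_{n,\theta}^{\otimes n}}{dF_0^{\otimes n}}=\theta^\top\Delta_n(L')-\tfrac12\theta^\top\bI(L')\theta+o_p(1).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L2}]
Put $\varphi(t)=\theta^\top\bc(t)1\{t\le L'\}$ and $t(y)=ne^{-y}/m$. For large $n$, let $\log X$ have hazard rate $1-m^{-1/2}\varphi(t(y))$ at $y\ge0$. If $t=t(y)\le L'$, then $t^*=n\prob(\log X>y)/m$ satisfies
\[
\log t^*=\log t+m^{-1/2}\int_t^{L'}\varphi(z)\frac{dz}{z}=\frac{\log t}{\gamma_n}-\frac{\theta_1t^\tau}{\tau\sqrt m}+\frac{\mathrm{const}}{\sqrt m}.
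\]
The map $t\mapsto t^*$ takes $(0,L']$ onto itself, and $t^\tau-(t^*)^\tau\to0$ uniformly. Solving for $y=\log(n/m)-\log t$ gives \eqref{C} with $\lambda_n=\theta_1$.

Let $R(y)=\#\{i:\log X_i\ge y\}$. Under $F_0$, the process $M(y)=\#\{i:\log X_i\le y\}-\int_0^yR$ is a martingale with predictable variation $\int_0^yR$. Expanding the logarithm, the log likelihood ratio is
\[
-m^{-1/2}\int\varphi(t(y))\,dM(y)-\frac1{2m}\sum_i\varphi(t(\log X_i))^2+o_p(1).
\]
The second term tends in probability to $-\frac12\int\varphi^2=-\frac12\theta^\top\bI(L')\theta$. Since $R$ equals $j$ on an interval of length $Z_j/j$,
\[
\theta^\top\Delta_n(L')=-m^{-1/2}\int\varphi(R(y)/m)\,dM(y).
\]
The difference of the two normalised stochastic integrals has variance
\[
\frac1m\int\EX\big[\{\varphi(t(y))-\varphi(R(y)/m)\}^2R(y)\big]dy=\int_0^{n/m}\EX\Big\{\varphi(t)-\varphi\Big(\frac{1+R_t'}{m}\Big)\Big\}^2dt,
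\]
where $R_t'$ is binomial with parameters $n-1$ and $mt/n$. The integrand is bounded and tends to $0$ for $t\ne L'$. For $t\ge4L'$ it is at most $Ce^{-ct}$, by Chernoff's bound. So the variance tends to $0$.
\end{proof}

The next lemma is the main step. Under a diffuse prior, the efficient estimate is a martingale in $k$. A plot has to follow it with increasing precision and without seeing its future. Limit experiments that preserve such an information constraint appear in \cite{HP}; we give a direct argument.

\begin{lemma}\label{L3}
Let $T$ be a top-$k$ plot with $V(T)<\infty$, and let $\delta>0$. There are random variables $D,\eta,u$, with $\eta\sim N(0,e^\delta-1)$ independent of $D$, such that
\[
D':=e^{\delta/2}D+\eta+\delta u\quad\text{has the same law as }D,
\]
and, for all $1\le q<\infty$,
\[
1+\EX D^2\le V(T)/\sigma^2,\qquad \|u\|_q\le e^{\delta/2}S_q(T)/\sigma,\qquad \prob(u\ne0)\le\delta J(T).
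\]
If $T$ has a common limit law as in Theorem~\ref{TH1}, it is the law of $D$ convolved with $N(0,1)$. If $T$ is a kernel plot, $u$ is centred normal.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L3}]
\emph{Step 1: the limit experiment.} Fix an integer $I\ge1$. Put $t_i=e^{i\delta}$ and $k_i=\lfloor mt_i\rfloor$ for $0\le i\le I$, and take $L=t_I$, $L'=2L$. Under $F_0$ the variables $\sqrt m\,(T_{k_i}-1)/\sigma$ are tight. Along a subsequence they converge in law to variables $Y_i$, jointly with the $\Delta_n(t_i)$ and $\Delta_n(L')$. Call the limit law $P_0$.

Let $\mathcal G_i$ be generated by $Y_j$ and $\Delta(t_j)$, $j\le i$. As $T$ is a top-$k$ plot and the $Z_j$ are independent, the increments of $\Delta$ after $t_i$ are independent of $\mathcal G_i$ under $P_0$. By Lemma~\ref{L2} and Le Cam's third lemma \cite[Theorem 6.6]{vdV}, the same subsequence converges under $F_{n,\theta}$. Its limit $P_\theta$ has density $\exp\{\theta^\top\Delta(L')-\theta^\top\bI(L')\theta/2\}$ with respect to $P_0$. By the independence just noted, the density on $\mathcal G_i$ is
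\begin{equation}\label{dens}
\exp\{\theta^\top\Delta(t_i)-\theta^\top\bI(t_i)\theta/2\}.
\end{equation}

Put $u_i=\sqrt{t_{i+1}}\,(Y_{i+1}-Y_i)/\delta$. For $k<k'$, Jensen's inequality gives
\begin{equation}\label{Jensen}
\big|\sqrt k\,(T_{k'}-T_k)\big|^q\le\Big(\sum_{j=k}^{k'-1}\frac1j\Big)^{q-1}\sum_{j=k}^{k'-1}\frac1j\big|j^{3/2}(T_{j+1}-T_j)\big|^q .
\end{equation}
Apply this to each pair $k_i,k_{i+1}$. Fatou's lemma and the portmanteau theorem yield, for every $\theta$,
\begin{equation}\label{three}
\begin{gathered}
t_i\EX_\theta(Y_i-\theta_0/\sigma)^2\le V(T)/\sigma^2,\\
\frac1I\sum_{i<I}\EX_\theta|u_i|^q\le\Big(\frac{e^{\delta/2}S_q(T)}{\sigma}\Big)^q+\varepsilon_I,\qquad
\frac1I\sum_{i<I}P_\theta(u_i\ne0)\le\delta J(T)+\varepsilon_I .
\end{gathered}
\end{equation}
Here, for each $q$, the number $\varepsilon_I$ is free of $\theta$ and tends to $0$ as $I\to\infty$.

\emph{Step 2: a diffuse prior.} Give $\theta$ the centred normal prior with covariance $A$ times the identity. The bounds \eqref{three} persist under the joint law. By \eqref{dens}, the posterior given $\mathcal G_i$ is normal with covariance $\Sigma_i=(\bI(t_i)+A^{-1}\mathrm{Id})^{-1}$ and mean $\Sigma_i\Delta(t_i)$. Let $M_i$ and $\nu_i$ be the posterior mean and variance of $\theta_0/\sigma$. By \eqref{info} we can choose $A$ so large that $|t_i\nu_i-1|\le1/I$ for all $i\le I$.

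Given $\mathcal G_i$ and $\theta$, the increment $\Delta(t_{i+1})-\Delta(t_i)$ is normal, with a fixed covariance and a mean linear in $\theta$. Given $\mathcal G_i$ alone, it is therefore normal with a non-random covariance. Since $M_i$ is a martingale, $M_{i+1}-M_i$ is $N(0,\nu_i-\nu_{i+1})$ and independent of $\mathcal G_i$. Put
\[
D_i=\sqrt{t_i}\,(Y_i-M_i),\qquad \eta_i=-\sqrt{t_{i+1}}\,(M_{i+1}-M_i).
\]
Then $D_{i+1}=e^{\delta/2}D_i+\eta_i+\delta u_i$. The variable $\eta_i$ is independent of $D_i$ and has variance $e^\delta-1+O(1/I)$. Also, $\sqrt{t_i}\,(Y_i-\theta_0/\sigma)$ is the sum of $D_i$ and an independent $N(0,t_i\nu_i)$ variable. In particular $t_i\nu_i+\EX D_i^2\le V(T)/\sigma^2$.

\emph{Step 3: averaging.} Let $\iota$ be uniform on $\{0,\dots,I-1\}$ and independent of everything else. The laws of $D_\iota$ and $D_{\iota+1}$ differ by at most $1/I$ in total variation. The vectors $(D_\iota,\eta_\iota,u_\iota)$ are bounded in $L^2$ as $I\to\infty$. Let $(D,\eta,u)$ be a weak limit point. It has the stated properties by \eqref{three}, Fatou's lemma and the portmanteau theorem.

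If $T$ has a common limit law, then $\sqrt{t_i}\,(Y_i-\theta_0/\sigma)$ has this law for all $i$ and $\theta$. The decomposition in Step 2 gives the convolution.

For a kernel plot, $\sigma Y_i=t_i^{-1}\int_0^{t_i}K(t/t_i)\,dW(t)$ under $P_0$. Under $P_\theta$, the vector $(Y_i-\theta_0/\sigma)_i$ is normal with the same covariance and with a mean linear in $\theta$. By \eqref{three} this mean is bounded, so it is zero. By Brownian scaling, $u_i$ then has a centred normal law that is free of $i$, $\theta$ and $I$.
\end{proof}

For the upper bounds put
\[
B_n(t)=\sqrt m\,(\hat\gamma_{\lfloor mt\rfloor}/\gamma_n-1)/\sigma,\qquad c_n=\hat s/(\sigma\gamma_n).
\]
Let $B$ be the continuous centred Gaussian process with covariance $1/\max(t,t')$.

\begin{lemma}\label{L4}
Let $(F_n)\in\cC(L)$. Let $\hat\gamma_k$ and $\hat s$ be computed with $\rho$, or with a consistent $\hat\rho$ as described after Theorem~\ref{TH3}.
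\begin{itemize}
\item[i.] $B_n\to_dB$ in the uniform norm on $[1,L]$, and $c_n\to_p1$. The variables $\sup|B_n|$, $c_n$ and $1/c_n$ have bounded moments of every order.
\item[ii.] There are events $\Omega_n$ with $\prob(\Omega_n^c)=O(m^{-r})$ for every $r$, variables $H_n$ with bounded moments of every order, and numbers $\varepsilon_n\to0$ and $c>0$ such that, on $\Omega_n$, we have $c_n\ge c$ and
\[
|B_n(t)-B_n(t')|\le H_n|t-t'|^{1/4}+\varepsilon_n,\qquad t,t'\in[1,L]\cap m^{-1}\mathbb Z .
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L4}]
Write $X_{n-j+1,n}=U_n(n/(mv_j))$, where the $mv_j/n$ are increasing uniform order statistics. The variables $\xi_j=j\log(v_{j+1}/v_j)$ are independent standard exponentials. With $f_n(t)=\lambda_nt^\tau/\tau+r_n(t)$, equation \eqref{C} gives
\[
\sum_{j\le k}Z_j/\gamma_n=\sum_{j\le k}\xi_j+m^{-1/2}\sum_{j\le k}\{f_n(v_{k+1})-f_n(v_j)\}.
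\]
By Bernstein's inequality for binomial counts, $\max_{j\le Lm+1}|v_j-j/m|\le m^{-1/4}$ outside an event of probability $O(m^{-r})$ for every $r$. When this bound holds, $f_n(v_j)=\lambda_n(j/m)^\tau/\tau+o(1)$ uniformly, with a non-random $o(1)$. Hence, uniformly in $k\le Lm$,
\begin{equation}\label{partial}
\frac1{\sqrt m}\sum_{j\le k}\Big(\frac{Z_j}{\gamma_n}-1\Big)=\frac1{\sqrt m}\sum_{j\le k}(\xi_j-1)+\frac{\lambda_n}{m}\sum_{j\le k}\Big(\frac jm\Big)^\tau+o(1).
\end{equation}
Regard the first two terms on the right as a function of $k/m$. Its H\"older constant of order $1/4$ has bounded moments of every order, by the Marcinkiewicz--Zygmund inequality and Kolmogorov's criterion.

Put $\hat\bc(t)=(1,t^{-\hat\rho})^\top$ and $\hat\bI_k=m^{-1}\sum_{j\le k}\hat\bc(j/m)\hat\bc(j/m)^\top$. Before truncation,
\[
\sigma B_n(k/m)=\be^\top\hat\bI_k^{-1}\,m^{-1/2}\sum_{j\le k}\hat\bc(j/m)(Z_j/\gamma_n-1).
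\]
Uniformly in $\hat\rho$, the entries of $\hat\bc$ are bounded and monotone on $[0,L]$, and $\hat\bI_k^{-1}$ is bounded and Lipschitz in $k/m\in[1,L]$. Summation by parts and \eqref{partial} therefore give the increment bound in ii, together with $\sup|B_n|\le H_n$, for a suitable $H_n$.

Let $\Omega_n$ be the event that the bound on the $v_j$ holds and $H_n\le m^{1/4}$. On $\Omega_n$, for large $n$, the truncation is inactive and $c_n$ lies between two positive constants. Off $\Omega_n$, the truncation bounds $|B_n|$, $c_n$ and $1/c_n$ by a power of $m$. This proves ii and the moment bounds.

If $\hat\rho=\rho$, the regression removes the term in $\lambda_n$ exactly. Lindeberg's theorem gives Gaussian finite-dimensional limits, with covariance $\sigma^{-2}\be^\top\bI(t')^{-1}\be=1/t'$ for $t\le t'$. Tightness follows from ii. For a consistent $\hat\rho$, the function $t^{-\hat\rho}-t^{\tau}$ tends to $0$ in probability in total variation on $[0,L]$. Summation by parts shows that $B_n$ changes by $o_p(1)$ uniformly. In both cases $c_n\to_p1$.
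\end{proof}

Both directions of the proofs involve the unstable diffusion
\begin{equation}\label{OU}
d\Xi_s=\tfrac12\Xi_s\,ds+d\beta_s,\qquad\text{with generator }\mathcal Ag=\tfrac12(g''+xg'),
\end{equation}
where $\beta$ is a Brownian motion.

\begin{proof}[Proof of Theorem \ref{TH1}]
\emph{Lower bound.} Apply Lemma~\ref{L3} along a sequence $\delta\to0$ for which the law of $D$ converges, say to $\mu$. The first inequality in \eqref{conv} and the convolution statement pass to the limit.

Let $g'=f\in C_c^\infty$. The variable $e^{\delta/2}D+\eta$ has the law of $\Xi_\delta$ when $\Xi_0=D$. By Dynkin's formula and the equality in law of $D$ and $D'$,
\begin{equation}\label{balance}
\frac1\delta\int_0^\delta\EX\mathcal Ag(\Xi_s)\,ds=\frac{\EX[g(D'-\delta u)-g(D')]}{\delta}=-\EX\Big[u\int_0^1f(D'-y\delta u)\,dy\Big].
\end{equation}
Since $\mathcal Ag$ is bounded and uniformly continuous, the left side tends to $\frac12\int(f'+xf)d\mu$. Suppose that $S_q(T)<\infty$. Then $\delta u\to_p0$. By H\"older's inequality, the upper limit of the modulus of the right side is at most $S_q(T)\|f\|_{q',\mu}/\sigma$. This proves \eqref{conv}. The middle expression in \eqref{balance} also gives
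\begin{equation}\label{jump}
\frac12\int(f'+xf)\,d\mu\le J(T)\,(\sup g-\inf g)
\end{equation}
whenever $J(T)<\infty$. We use this below.

\emph{Attainment.} Let $(F_n)\in\cC(L)$ and $Y_n(t)=\sqrt m\,(T^p_{\lfloor mt\rfloor}/\gamma_n-1)/\sigma$. At $t=k/m$, the recursion \eqref{smooth} reads
\[
Y_n(t+1/m)=Y_n(t)+\frac{c_n}{mt^{3/2}}\,u_p\Big(\frac{\sqrt t\,\{Y_n(t)-B_n(t)\}}{c_n}\Big),\qquad Y_n(1)=B_n(1)+c_nD_0 .
\]
This is an Euler scheme with a Lipschitz coefficient. By Lemma~\ref{L4} and Skorokhod's representation we may assume that $B_n\to B$ uniformly and $c_n\to1$, almost surely. Gronwall's inequality shows that $Y_n$ converges uniformly to the solution of
\[
Y'(t)=t^{-3/2}u_p\big(\sqrt t\,\{Y(t)-B(t)\}\big),\qquad Y(1)=B(1)+D_0 .
\]
It also gives $\sup|Y_n|\le C\{\sup|B_n|+c_n(1+|D_0|)\}$. The normalised steps $k^{3/2}(T_{k+1}-T_k)/\gamma_n=\sigma c_nu_p(\cdot)$ obey a bound of the same form. Since $D_0$ is independent of the data, these bounds are uniformly integrable to the power $\max(2,q)$.

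The process $B(t)-B(1)$ has independent increments and variance $1-1/t$. Hence $\beta_s=-\int_1^{e^s}\sqrt t\,dB(t)$ is a Brownian motion, independent of $D_0$. Put $D_s=e^{s/2}\{Y(e^s)-B(e^s)\}$. Then
\[
dD_s=\{\tfrac12D_s+u_p(D_s)\}ds+d\beta_s=\tfrac12(\log p)'(D_s)\,ds+d\beta_s .
\]
This is the Langevin equation with invariant density $p$, so $D_s\sim p$ for every $s$. Moreover, $B(t)$ is uncorrelated with $B(t')-B(1)$ for $1\le t'\le t$. It is therefore independent of $D_{\log t}$, and
\[
\sqrt t\,Y(t)=\sqrt t\,B(t)+D_{\log t}\sim N(0,1)*p .
\]
Along any sequence with $k/m\to t\in[1,L]$, we obtain this limit law and
\[
k\EX(T_k/\gamma_n-1)^2\to\sigma^2\Big(1+\int x^2p\Big),\qquad \EX\Big|\frac{k^{3/2}(T_{k+1}-T_k)}{\gamma_n}\Big|^q\to\sigma^q\cI_q(p)^q .
\]
The limits do not depend on $t$, so the convergence is uniform in $k$. They do not depend on $L$ or $(F_n)$ either, which completes the proof.
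\end{proof}

\begin{proof}[Proof of Theorem \ref{TH2}]
i. This follows from Theorem~\ref{TH1} and parts i and ii of Lemma~\ref{L1}.

ii. \emph{Lower bound.} Assume $J(T)<\infty$. Put $\kappa=h/\Psi(h)$. Let $f(x)=\kappa\Psi(x)-x$ on $[-h,h]$ and $f=0$ elsewhere. Then $f$ is odd, Lipschitz, and positive on $(0,h)$. Its primitive $g$ satisfies
\[
\sup g-\inf g=\tfrac12\{\kappa\Lambda(h)-h^2\}>0 .
\]
On $(-h,h)$ we have $f'+xf=\kappa-1-x^2$. Since $f(h)=0$ and $f'(h-)\le0$, it follows that $\kappa\le1+h^2$. Thus $f'+xf\ge\kappa-1-x^2$ almost everywhere on $\mathbb R$. Convolution with a symmetric mollifier of width $\varepsilon$ preserves this inequality up to $O(\varepsilon)$ and does not increase $\sup g-\inf g$. Apply \eqref{jump} and let $\varepsilon\to0$:
\[
J(T)\{\kappa\Lambda(h)-h^2\}\ge\kappa-1-a^2=\frac{\kappa\Lambda(h)-h^2}{\Lambda(h)} .
\]

\emph{Attainment.} Let $D_s$ follow \eqref{OU} and be reset to $0$ whenever it reaches $\pm h$. The diffusion \eqref{OU} has scale density $e^{-x^2/2}$ and speed density $2e^{x^2/2}$. Its expected occupation density from $0$ until it leaves $(-h,h)$ is therefore $\Lambda(h)p_h$. So $p_h$ is invariant for the process with resets. As $\mathcal Ax^2=1+x^2$, Dynkin's formula over one cycle gives
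\[
\int(1+x^2)p_h=h^2/\Lambda(h).
\]
Next, $\mathcal A\Lambda=1$, and each reset lowers $\Lambda(D_s)$ by $\Lambda(h)$. By It\^o's formula, the stationary process has on average $s/\Lambda(h)$ resets in time $s$.

Define $Y_n$ from $T^h$, and use the same Skorokhod representation and the same $\beta$ as in the preceding proof. The limiting rule starts at $Y(1)=B(1)+D_0$. It keeps $Y$ constant until $\sqrt t\,|Y-B(t)|=h$, and then puts $Y=B(t)$. For this rule, $e^{s/2}\{Y(e^s)-B(e^s)\}$ is the stationary process just described.

Almost surely there are finitely many resets in $[1,L]$ and none at a given time. At each reset, the path continued without resetting would cross the boundary immediately. By induction, the reset times and levels of $Y_n$ converge to those of $Y$. Hence the number of resets converges, and $Y_n(k/m)\to Y(t)$ almost surely whenever $k/m\to t$.

We have $|Y_n|\le\sup|B_n|+hc_n$. Between successive resets, $B_n$ changes by at least $hc_n/\sqrt L$. By Lemma~\ref{L4}, for large $n$ the number of resets is at most $C(1+H_n^4)$ on $\Omega_n$, and it is at most $Lm$ elsewhere. So both this number and $Y_n^2$ are uniformly integrable. As before, $B(t)$ is independent of $D_{\log t}$. We conclude that $V(T^h)=\sigma^2h^2/\Lambda(h)$ and $J(T^h)=1/\Lambda(h)$.

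iii. For a kernel plot, the variable $u$ of Lemma~\ref{L3} is centred normal, so $\|u\|_2=\|u\|_q/\|G\|_q$. The Cauchy--Schwarz inequality in \eqref{balance} gives
\[
\Theta_2(a)\le\cI_2(\mu)\le S_q(T)/(\sigma\|G\|_q).
\]
Strictness is part iv of Lemma~\ref{L1}.
\end{proof}

For Theorem~\ref{TH3}, the lower bound shows that a flat plot is superefficient at some $k$, and then uses a two-point argument as in \cite{BL}. The rule \eqref{back} combines limited translation \cite{EM} with comparison across scales \cite{Lepski}.

\begin{proof}[Proof of Theorem \ref{TH3}]
\emph{Lower bound.} Let $V(T)\le V$. Let $\varepsilon>S_q(T)^q$, or let $\varepsilon>J(T)$ and put $q=1$. Work under $F_0$ with $L=e^{IV}$ and $I$ large. Split the sum that defines $S_q$ or $J$ at the points $\lfloor me^{iV}\rfloor$. Along a subsequence of $n$, one fixed block contributes at most $\varepsilon V$. Let it run from $k=\lfloor mt\rfloor$ to $k'=\lfloor mte^V\rfloor$.

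By \eqref{Jensen} and Markov's inequality, or by a union bound in the case of $J$,
\[
\prob(\sqrt k\,|T_{k'}-T_k|>1)\le\varepsilon V^q+o(1).
\]
Chebyshev's inequality gives $\prob(\sqrt k\,|T_{k'}-1|>1)\le Ve^{-V}+o(1)$. So the event $E_n=\{\sqrt k\,|T_k-1|\le2\}$ has probability at least $1-\alpha-o(1)$, where
\[
\alpha=\varepsilon V^q+Ve^{-V}.
\]
We may assume $\alpha<1$, since otherwise the required bound on $\varepsilon$ is immediate.

For $L'>t$ and $z>2/\sigma$, apply Lemma~\ref{L2} with $t$ in place of $L$ and with $\theta=z\sqrt{L'}\,\bI(L')^{-1}\be/\sigma$. By \eqref{info}, $\theta^\top\bI(L')\theta=z^2$ and $\theta_0=\sigma z/\sqrt{L'}$. The log likelihood ratio is asymptotically $N(-z^2/2,z^2)$. By the Neyman--Pearson lemma, $E_n$ has probability at least $\Phi(z_\alpha-z)-o(1)$ under $F_{n,\theta}$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. On $E_n$ we have $\sqrt k\,|T_k/\gamma_n-1|\ge\sqrt t\,\theta_0-2-o(1)$. Letting $L'\downarrow t$ gives
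\[
V\ge(\sigma z-2)^2\,\Phi(z_\alpha-z).
\]
Fix a small $\delta>0$ and take $\sigma z=2+(1+\delta)\sqrt V$. Then $z_\alpha\le z+\Phi^{-1}((1+\delta)^{-2})$. Hence, uniformly in $T$,
\[
\log\alpha\ge-(1+\delta)^2V/(2\sigma^2)-o(V).
\]
Since $\sigma\ge1$, the term $Ve^{-V}$ is negligible, and $\log\varepsilon$ satisfies the same bound. Now let $\delta\to0$.

\emph{Upper bound.} Consider either backward plot, and let $(F_n)\in\cC(L)$ and $I=\lfloor h\log L\rfloor$. By Lemma~\ref{L4}, for $i\le I$ the variable $\zeta_i=|\hat\gamma_{k_i}-\gamma_n|/\omega_i$ converges to $|G|$ in law and in all moments. By \eqref{back},
\begin{equation}\label{crude}
|y_i-\gamma_n|\le\omega_i(h+\zeta_i).
\end{equation}
For $k\le Lm$, the estimate $T_k$ is a convex combination of values $y_i$ with $e^{-2/h}k\le mt_i$ and $i\le I$. Minkowski's inequality gives
\begin{equation}\label{Vh}
V(T)\le\sigma^2e^{2/h}(h+1)^2 .
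\end{equation}

The projection $y_j$ lies between $y_{j+1}$ and the point of the $j$th interval nearest to $\gamma_n$. Hence
\[
|y_j-\gamma_n|\le\max\{|y_{j+1}-\gamma_n|,\ \omega_j(\zeta_j-h)_+\}.
\]
Put $r=e^{-1/(2h)}$, so that $\omega_j=r^{j-i}\omega_i$. Start from $|y_I-\gamma_n|\le\omega_I\{2h+(\zeta_I-h)_+\}$. For every $i<I$ with $2hr^{I-i}\le1$ we obtain
\[
|y_{i+1}-\gamma_n|/\omega_i\le1+\sum_{j=i+1}^Ir^{j-i}(\zeta_j-h)_+ .
\]
Consequently
\[
\frac{|y_i-y_{i+1}|}{\omega_i}\le\Big(\zeta_i+\frac{|y_{i+1}-\gamma_n|}{\omega_i}-h\Big)_+\le(Q_i-1)_+,\qquad Q_i=\sum_{j=i}^Ir^{j-i}(\zeta_j-h+2)_+ .
\]
In particular $\prob(y_i\ne y_{i+1})\le\EX Q_i$. By Minkowski's inequality,
\[
\limsup_n\EX Q_i^q\le(1-r)^{-q}\EX(|G|-h+2)_+^q=e^{-h^2/2+O(h)} .
\]
There are $h$ grid points per unit of $\log k$. Between the values $y_i$ and $y_{i+1}$, the interpolated plot has normalised steps at most $Chc_n|y_i-y_{i+1}|/\omega_i$.

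The number of remaining indices $i\le I$ is bounded in terms of $h$ alone. By \eqref{crude}, their limiting contribution to the sums is bounded uniformly in $L$ and $(F_n)$, and it vanishes after division by $\log L$. Therefore $J(T)\le e^{-h^2/2+O(h)}$ for the step version, and $S_q(T)^q\le e^{-h^2/2+O(h)}$ for the interpolated version. Finally, choose $h$ so that the right side of \eqref{Vh} equals $V$. Then $h^2\sim V/\sigma^2$.
\end{proof}

\section{\textbf{Results and Discussion}}\label{S3}

\subsection{Numerical comparison}

Table~\ref{T1} evaluates the formulas of Theorem~\ref{TH2}. The second-order parameter enters only through $\sigma$. At a given relative loss of efficiency, bias reduction multiplies the least $L^q$ sensitivity by $(1-\rho)/|\rho|$ and leaves the least jump rate unchanged.

\begin{table}[!htbp]
\caption{Least sensitivity of a top-$k$ plot with $V(T)\le V$.}\label{T1}
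\centering
\begin{tabular}{lcccc}
\hline
$V/\sigma^2$ & 1.1 & 1.2 & 1.5 & $\to\infty$\\ \hline
Least $S_2/\sigma$ & 1.74 & 1.34 & 1.06 & 1\\
Least $S_1/\sigma$ & 1.02 & 0.80 & 0.66 & 0.65\\
Lower bound on $S_1/\sigma$ for kernel plots & 1.39 & 1.07 & 0.85 & 0.80\\
Least jump rate $J$ & 1.87 & 1.04 & 0.54 & 0\\ \hline
\end{tabular}
\end{table}

With a $20\%$ increase in mean square error, data-dependent weights give about a quarter less total variation than any kernel weights. At the same cost, the step plot stays exactly horizontal while $k$ grows by a factor of about $2.6$ in geometric mean.

Since $\Lambda(h)\sim2\log h$, the longest mean horizontal stretch of a top-$k$ plot, measured in $\log k$, grows only like $\log V$. By Theorem~\ref{TH3} it grows like $\exp\{(1+o(1))V/(2\sigma^2)\}$ when the whole sample is used.

\subsection{Illustration: the weighted least squares estimator}

For $\rho=-1$ we have $\sigma^2=4$, and the estimator of \cite{OMD} has weights
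\[
w_{jk}=\frac{6(k+1-j)(k+1-2j)}{(k-1)k(k+1)},\qquad\text{with kernel }K(y)=6(1-y)(1-2y).
\]
For strict Pareto data, the $Z_j$ are independent with variance $\gamma^2$. The normalised variance and the normalised mean square step therefore tend to
\[
\int_0^1K^2=\frac{24}5\qquad\text{and}\qquad\int_0^1\{(yK(y))'\}^2dy=\frac{36}5 .
\]
At $V=24/5$, Theorem~\ref{TH2} gives $\inf S_2^2=V^2/\{4(V-4)\}=36/5$. So at $\rho=-1$ these two values lie exactly on the quadratic frontier. This supports the choice of linearly decreasing weights in that case.

The variance $24\gamma^2/5$ differs from the value $4\gamma^2/3$ stated in \cite{OMD}. The derivation there neglects the estimated slope, which is of exact order $k^{-1/2}$. By Theorem~\ref{TH1}, no top-$k$ plot has $V(T)<\sigma^2$, whatever random weights it uses. The bias-corrected Hill estimator \cite{CGP} does not contradict this, because it relies on the second-order expansion far below the $k$th largest observation.

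\section{\textbf{Conclusion}}\label{S4}

For scale invariant estimators based on the top $k+1$ observations, we have found the exact local asymptotic minimax trade-off between mean square error and sensitivity to $k$. The linear recursion \eqref{linear} is optimal for quadratic sensitivity. For every other $L^q$ measure, data-dependent weights improve on all kernel weights, and a reset rule gives the longest horizontal stretches. Using the whole sample makes the plot exponentially flatter as the permitted error grows.

For whole-sample plots we have determined only the exponent, and the exact frontier at a fixed $V$ remains open. All results are asymptotic, and the finite sample behaviour of the new plots has not been studied here.

\end{document}
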